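# NETWORKED AGENTS LEARN TO STOP LISTENING: SIGNAL INFLATION IN MARKOV POTENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In networked policy gradient play, an agent's policy can read other agents' parameters through a weight that is itself trained. We ask what becomes of this weight when the parameters being read are free signals. The resulting game generally has no potential. Policies nevertheless converge to an equilibrium of the underlying Markov potential game, globally for strongly concave potentials and locally in general. The weights vanish on all such trajectories if and only if an explicit influence matrix has no zero principal minor. In a class that includes commons games, almost every such trajectory has weights of order $t^{-1/2}$ and signals that diverge like $t^{1/2}$. The policy error, which is exponentially small without the network, has exact order $t^{-2}$. With sampled gradients, consensus estimates and step sizes of order $1/n$, it has exact order $1/\log^2 n$ with high probability from generic small initial weights and signals.

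***Index Terms*—** Markov potential games, policy gradient, learned communication

## 1. INTRODUCTION

In a Markov potential game, selfish gradient play is gradient ascent on a single function [3, 4]. Aydın and Eksin [1] proposed a networked version in which each policy also reads the parameters of other agents. In their experiment, each agent multiplies an average of the others' parameters by a weight, and trains that weight along with everything else. The other agents differentiate through this policy, so they use their parameters to steer it. Do selfish agents keep listening to each other?

We answer this question when each agent publishes one parameter that does not enter its own policy. Policies converge to an equilibrium of the game without a network (Theorem 1), and a condition on principal minors decides whether listening always dies out (Theorem 2). When it does, the parameters need not settle. Speakers keep amplifying their signals, listeners keep reducing their weights, and this race slows learning from an exponential to a polynomial rate (Theorem 3). The effect persists under sampling noise and consensus errors (Theorem 4).

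The convergence theorem of [1], later extended to time-varying networks [2], assumes a potential on the whole parameter space. That assumption fails here. Todorov et al. [5] derive a threshold at which a *fixed* coupling turns the initial gradient toward cooperation in $2\times2$ games, and study trained couplings experimentally. Differentiable channels appear in [6], and manipulation between selfish learners is observed in [7, 8]. The idea that conflicting interests inflate signals is familiar in economics [9] and biology [10], where receivers with evolving sensitivity can become indifferent [11]. To our knowledge, no earlier work gives a criterion for a trained coupling to vanish, or the resulting rates.

## 2. MARKOV POTENTIAL GAMES

There are $N\ge2$ agents, with general state and action spaces. Agent $i$ uses a base policy $\pi_i(\cdot\,|\,s,x_i)$ with $x_i\in\mathbb R^{d_i}$. For $x=(x_1,\dots,x_N)\in\mathbb R^d$ and a fixed initial distribution, its value is
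$$V_i(x)=\mathbb E\Big[\sum_{\tau\ge0}\gamma^\tau r_i(s_\tau,a_\tau)\Big].$$

**Definition 1** *The game is a differentiable Markov potential game if there is a function $\Phi$ with $\nabla_{x_i}V_i=\nabla_{x_i}\Phi$ for all $i$.*

**Assumption 1** *The functions $V_i$ and $\Phi$ are $C^3$, and the point $x^*$ satisfies $\nabla\Phi(x^*)=0$ and $\nabla^2\Phi(x^*)\prec0$.*

Thus $x^*$ is a strict local Nash equilibrium. *Ordinary gradient play*, $\dot x=\nabla\Phi(x)$, approaches it exponentially fast. We choose coordinates with $x^*=0$. We write $f\lesssim g$ if $f\le Kg$ for a constant $K$, and $f\asymp g$ if also $g\lesssim f$.

## 3. POLICY GRADIENT PLAY WITH TRAINED LISTENING WEIGHTS

Agent $i$ owns $\theta_i=(b_i,w_i,m_i)$, consisting of private parameters $b_i\in\mathbb R^{d_i}$, a listening weight $w_i\in\mathbb R$ and a published signal $m_i\in\mathbb R$. It plays the base policy with
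$$x_i=b_i+w_iz_ie_i,\qquad z=Am. \tag{1}$$
The fixed matrix $A$ has zero diagonal and specifies who hears whom. The unit vector $e_i\in\mathbb R^{d_i}\subset\mathbb R^d$ specifies where the signal enters, for instance the bias of a logit. For $y\in\mathbb R^d$, put $\bar y_k=e_k\cdot y$.

Each agent ascends its own value in its own parameters. With $p=\nabla\Phi(x)$, the chain rule gives the flow $\dot\theta=F(\theta)$:
$$\dot b=p,\qquad \dot w_k=z_k\bar p_k,\qquad \dot m=Q(x)w, \tag{2}$$
where $Q_{jk}(x)=A_{kj}\,e_k\cdot\nabla V_j(x)$. We define the *influence matrix* $C=AQ(x^*)$, so that
$$C_{ik}=\sum_j A_{ij}A_{kj}\,e_k\cdot\nabla V_j(x^*). \tag{3}$$
It measures how attempts to steer agent $k$ move the signal heard by agent $i$.

At $(b,w,m)=(x^*,0,0)$ we have $\partial\dot m/\partial w=Q(x^*)$ and $\partial\dot w/\partial m=0$. Hence $F$ is not a gradient field when $C\ne0$.

The sampled version follows [1]. Agent $i$ keeps a copy $\hat\theta^i_n$ of all parameters, in which its own block is exact.

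**Algorithm 1.** Start with exact copies. For $n=n_0,n_0+1,\dots$:

1. Each agent plays (1) using its copy and estimates its gradient. Call the stacked estimate $\hat F_n$.
2. Set $\theta_{n+1}=\theta_n+(\alpha/n)\hat F_n$.
3. For $j\ne i$, set $\hat\theta^i_{j,n+1}$ to a weighted average of the copies $\hat\theta^l_{j,n}$ held by $i$ and its neighbors.

**Assumption 2** *The communication graph is strongly connected, and the averaging weights are fixed and positive. The gradients $\nabla V_i$ are bounded and Lipschitz. With $\Theta_n=1+\max_i|\hat\theta^i_n|$, and $\mathbb E_n$ denoting expectation given the past,*
$$|\hat F_n|\lesssim\Theta_n^2,\qquad |\mathbb E_n\hat F_n-F(\theta_n)|\lesssim\Theta_n^2\max_i|\hat\theta^i_n-\theta_n|,$$
*with deterministic constants independent of $n_0$.*

For bounded rewards and bounded Lipschitz base scores, the random-horizon estimator of [12] is bounded and unbiased, and these bounds follow by the chain rule. Its two horizons are geometric with parameters $1-\gamma$ and $1-\gamma^{1/2}$. Only Theorem 4(b) uses Assumption 2.

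## 4. CONVERGENCE OF POLICIES AND DIVERGENCE OF SIGNALS

Let $\Omega$ be the set of initial points from which the solution of (2) exists for all $t\ge0$ and satisfies $x(t)\to x^*$. Define
$$E=\tfrac12(|b|^2+|w|^2),\qquad h_k=\sqrt{1+z_k^2},\qquad \kappa_k=\frac{w_k-z_k\bar b_k}{h_k}.$$
The number $\kappa_k$ is the component of $(\bar b_k,w_k)$ that has no effect on the current policy.

**Lemma 1** *Along (2), $\dot E=x\cdot p$ and $\dot\kappa_k=-\bar x_k\dot z_k/h_k^3$. From every initial point in $\Omega$, $\kappa(t)$ converges to a limit $\kappa^\infty$.*

The first identity is the usual regret identity for online gradient ascent [13]. It holds however the signals move, and it replaces the missing potential. We call agent $k$ *active* if $\kappa_k^\infty\ne0$.

**Theorem 1** *Let Assumption 1 hold.*

*(a) If $\Phi$ is strongly concave and the $\nabla V_i$ are Lipschitz, then $\Omega$ is the whole parameter space.*

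*(b) If ordinary gradient play from $b^\circ$ converges to $x^*$, then $\Omega$ contains a neighborhood of $(b^\circ,0,0)$.*

Next we determine when listening dies out.

**Theorem 2** *Let Assumption 1 hold. Then $w(t)\to0$ from every initial point in $\Omega$ if and only if all principal minors of $C$ are nonzero.*

Such matrices are called nondegenerate in complementarity theory [14]. The condition fails for identical interests, where $C=0$. For rates, we use a stronger condition that is also stable under perturbations of $C$.

**Assumption 3** *There is a diagonal matrix $D$, with entries of either sign, such that $DC+C^\top D\succ0$.*

**Theorem 3** *Let Assumptions 1 and 3 hold. From almost every initial point in $\Omega$, some agent is active. Whenever some agent is active, the following hold as $t\to\infty$.*

*(a) $|w|\asymp t^{-1/2}$, $|m|\asymp t^{1/2}$ and $|F(\theta)|\asymp t^{-1/2}$.*

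*(b) If $DC$ is symmetric, or if all agents are active, then $|x-x^*|\asymp t^{-2}$.*

*(c) If $C$ is diagonal, then every active agent $k$ satisfies*
$$t^2\,e_k\cdot\nabla V_k(x(t))\longrightarrow-\frac1{4C_{kk}}. \tag{4}$$

All gradients therefore tend to zero while the parameters escape to infinity. The points $(x^*,0,m)$ are stationary, but only a null set of trajectories converges to them. The limit (4) depends on neither the initial point nor the curvature of $\Phi$.

Our last result concerns small initial weights and signals.

**Theorem 4** *Let Assumptions 1 and 3 hold, let ordinary gradient play from $b^\circ$ converge to $x^*$, and fix $\alpha>0$. For almost every $(\omega,\mu)\in\mathbb R^{2N}$ and all sufficiently small $\delta>0$, the initial point $(b^\circ,\delta\omega,\delta\mu)$ has the following properties.*

*(a) Under the flow (2), all agents are active.*

*(b) Under Assumption 2, with probability tending to one as $n_0\to\infty$, the iterates of Algorithm 1 satisfy*
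$$|w_n|\asymp(\log n)^{-1/2},\quad |m_n|\asymp(\log n)^{1/2},\quad |x_n-x^*|\asymp(\log n)^{-2}$$
*as $n\to\infty$.*

## 5. COMMONS GAMES AND THE LAKE GAME

Suppose that $V_i(x)=\ell_i(x_i)+V_0(x)$, a private benefit plus a common term. Then $\Phi=V_0+\sum_i\ell_i$. Agent $k$ imposes the same externality $q_k=-e_k\cdot\nabla\ell_k(x^*_k)$ on every other agent, so
$$C=AA^\top\operatorname{diag}(q).$$
If $A$ is invertible and all $q_k\ne0$, then $D=\operatorname{diag}(q)$ makes $DC$ symmetric and positive definite. Theorem 3(a) and (b) then apply. The averaging matrix $A=(\mathbf 1\mathbf 1^\top-I)/(N-1)$ used in [1] is invertible.

The lake game of [1] has this form for state-independent loadings $a_i=\operatorname{sigmoid}(x_i)$. At any equilibrium satisfying Assumption 1, $q_k=-(1-a_k^*)/(1-\gamma)\ne0$.

The principal minors of $C$ are polynomials in the cross derivatives $e_k\cdot\nabla V_j(x^*)$. The commons case shows that none is identically zero when $A$ is invertible. The condition of Theorem 2 then holds for almost all values of these derivatives.

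For an explicit example, take two agents who hear each other, with $V_i=qx_j-x_i^2/2$ for $j\ne i$. A single-state game with Gaussian policies and quadratic rewards has these values. If $q=0$, convergence is exponential. If $q\neq0$, an active agent has $x_k(t)\sim1/(4qt^2)$, so a weaker externality leaves a larger asymptotic error.

**Remark 1** *In equation (13) of [1], the published parameter is also the slope of the speaker's own policy, so inflating it is costly. The class (1) keeps the trained weight and the averaging, but separates these two roles. Our theorems do not cover the tied version.*

## 6. CONCLUSION

When signals are free and listening is trained, networked agents near a stable equilibrium generically stop responding to each other. In commons games they reach the policies they would have reached without the network, but more slowly and with diverging parameters. Small gradients therefore do not show that networked learning has settled.

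## 7. APPENDIX

### 7.1. Basic estimates and proof of Lemma 1

Fix a closed ball $\mathcal U$ about $0$ on which $\nabla^2\Phi\prec0$, and put $U=\Phi(0)-\Phi(x)$. On $\mathcal U$,
$$U\asymp-x\cdot p\asymp|p|^2\asymp|x|^2.$$

To treat the flow and the algorithm together, call a locally Lipschitz curve a *path* if $|\dot\theta-F(\theta)|\le\varepsilon e^{-2\lambda t}$ almost everywhere, where $0\le\varepsilon\le1$ and $\lambda>0$. A path is *confined* if $|m(0)|\le R$, and $x\in\mathcal U$ and $|w|\le R$ at all times. In this subsection and in Section 7.4, constants, including $c,K>0$, depend only on the model, $R$ and $\lambda$.

On a confined path $|\theta|\lesssim1+t$. The forcing therefore contributes $O(\rho)$, with $\rho(t)=\varepsilon e^{-\lambda t}$, to each derivative below. Put
$$E_k=\tfrac12(\bar b_k^2+w_k^2),\qquad v_k=\kappa_k/h_k,\qquad H=I+\sum_kz_k^2e_ke_k^\top.$$
Using $\bar x_k=\bar b_k+w_kz_k$ and (2), direct computation gives
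$$2E_k=\kappa_k^2+\bar x_k^2/h_k^2,\qquad w_k=v_k+z_k\bar x_k/h_k^2, \tag{5}$$
$$\dot E=x\cdot p+O(\rho),\quad \dot E_k=\bar x_k\bar p_k+O(\rho),\quad \dot\kappa_k=-\frac{\bar x_k\dot z_k}{h_k^3}+O(\rho), \tag{6}$$
$$\dot x=Hp+\sum_kw_k\dot z_ke_k+O(\rho),\qquad \dot z=Cw+O(|x||w|+\rho). \tag{7}$$
For exact solutions, (5), (6) and the first identity in (7) hold everywhere, with $\rho=0$.

Integrating (6) along a path confined on $[0,\infty)$ gives
$$\sup_{s\ge t}E(s)+\int_t^\infty|x|^2\lesssim E(t)+\rho(t). \tag{8}$$
Since $H\succeq I$, (7) yields $\frac{d}{dt}\sqrt U\le-c\sqrt U+K(|w|^2+\rho)$. Thus, for $s\le t$,
$$|x(t)|\lesssim e^{-c(t-s)}|x(s)|+\int_s^te^{-c(t-\tau)}(|w|^2+\rho)\,d\tau. \tag{9}$$
Young's convolution inequality then gives, for $1\le r\le2$,
$$\int_t^\infty|x|^r\lesssim|x(t)|^r+\rho(t)^r+\int_t^\infty|w|^{2r}. \tag{10}$$

**Lemma 2** *(a) On a path confined on $[0,\infty)$, $x\to0$ and $\kappa$ converges. Moreover, $2E_k(\infty)=(\kappa_k^\infty)^2$ and $2E(\infty)=|\kappa^\infty|^2$.*

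*(b) If $|m(0)|\le1$, and $E(0)$ and $\varepsilon$ are sufficiently small, a path is confined with $R=1$ for as long as it is defined.*

*Proof.* (a) A nonnegative integrable function whose derivative is bounded above tends to zero. By (8), this applies to $U$. Each $\dot E_k$ is integrable, so $\kappa_k^2$ converges by (5), and $\kappa_k$ converges by continuity. The components of $b$ orthogonal to all $e_k$ equal those of $x$, so they tend to zero.

(b) Suppose $E(0),\varepsilon\le\delta$. Until confinement first fails, (6) gives $E\lesssim\delta$ and (9) gives $|x|\lesssim\sqrt\delta$. For small $\delta$, it cannot fail. ∎

A solution starting in $\Omega$ eventually has $\dot E\le0$, so it is confined after a shift of time. This proves Lemma 1.

### 7.2. Proof of Theorem 1

(a) Here $\dot E\le-c|x|^2$ everywhere. Hence $b$ and $w$ are bounded and $\int|x|^2<\infty$. Since $|\dot m|\lesssim1+|x|$, the solution is global. Also $\dot U\le-|p|^2+K|p|(1+|x|)\lesssim1+U$. So $\log(1+U)$ is integrable with derivative bounded above, and it tends to zero.

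(b) The solution from $(b^\circ,0,0)$ has $w=m=0$ and $E\to0$. By continuous dependence, nearby solutions meet the conditions of Lemma 2(b) at a common time. Lemma 2(a) then applies. ∎

### 7.3. Proof of Theorem 2

Suppose all principal minors are nonzero. We prove $w\to0$ on every confined path.

Otherwise $w(t_n)\to w^\circ\ne0$ for some $t_n\to\infty$. Let $I$ be the support of $w^\circ$. By (5), $v(t_n)\to w^\circ$. Fix $k\in I$. Then $h_k(t_n)=|\kappa_k(t_n)/v_k(t_n)|$ is bounded. Since $\dot z$ is bounded, $h_k$ is uniformly bounded on the intervals $[t_n,t_n+\delta]$, for any fixed $\delta>0$.

By (7), $\dot{\bar x}_k=h_k^2\bar p_k+v_k(Cv)_k+o(1)$. Since $x,p\to0$, integration gives
$$\int_{t_n}^{t_n+\delta}v_k(Cv)_k\,dt\to0.$$
The function $v$ is bounded and Lipschitz, so $\delta\,|w_k^\circ(Cw^\circ)_k|\le K\delta^2$. Letting $\delta\to0$ gives $C_{II}w^\circ_I=0$, a contradiction.

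Conversely, suppose $C_{II}w_I^\circ=0$, where $w^\circ\ne0$ vanishes outside $I$. Set $b=0$, $w=w^\circ$ and $m=tQ(0)w^\circ$. Then $w_kz_k=t\,w_k^\circ(Cw^\circ)_k=0$ for every $k$, so $x\equiv0$. This curve solves (2), and its weights do not vanish. ∎

### 7.4. A bounded Lyapunov function

Let Assumption 3 hold. By compactness of the unit sphere, there is a small $\eta\in(0,1)$ such that
$$\sum_kD_kv_k|v_k|^\eta(Cv)_k\ge c|v|^{2+\eta}\quad\text{for all }v\in\mathbb R^N.$$
Define
$$\psi(y)=\int_0^y(1+s^2)^{-(1+\eta)/2}ds,\qquad B=\sum_kD_k\kappa_k|\kappa_k|^\eta\psi(z_k).$$
Taking $\eta>0$ makes $\psi$ bounded, so $|B|\lesssim E^{(1+\eta)/2}$ however large the signals become.

**Lemma 3** *On a path confined on $[0,\infty)$,*
$$\dot B\ge c|w|^{2+\eta}-K|x|^{2+\eta}-K\rho, \tag{11}$$
$$|E(t)-E(\infty)|+\sum_k|E_k(t)-E_k(\infty)|\lesssim|x(t)|^2+E(t)^{3/2}+\rho(t). \tag{12}$$

*Proof.* We have
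$$\dot B=\sum_kD_kv_k|v_k|^\eta\dot z_k+(1+\eta)\sum_kD_k|\kappa_k|^\eta\dot\kappa_k\psi(z_k).$$
By (5) and (7), $\dot z=Cv+O(|x|+\rho)$. So the first sum is at least $c|v|^{2+\eta}-K|v|^{1+\eta}|x|-K\rho$. By (6), the second is $O(|v|^\eta|x|(|v|+|x|)+\rho)$. Young's inequality and $|w|\le|v|+|x|$ give (11).

Put $\tilde E=E(t)+\rho(t)$, which is bounded. Integrating (11) and using (8) gives $\int_t^\infty|w|^{2+\eta}\lesssim\tilde E^{(1+\eta)/2}$. Also $\sup_{s\ge t}|w|^{2-\eta}\lesssim\tilde E^{1-\eta/2}$. Hence $\int_t^\infty|w|^4\lesssim\tilde E^{3/2}$. Now (12) follows from (6) and from (10) with $r=2$. ∎

### 7.5. Proof of Theorem 3

Constants may now depend on the path. Steps 2–5 apply to every confined path with $\kappa^\infty\ne0$, for large $t$.

**Step 1: almost every trajectory has an active agent.** Suppose an exact solution has $\kappa^\infty=0$. Then $E\to0$, and (12) gives $E\lesssim|x|^2$ for large $t$. Hence $\dot E\le-cE$. So $b$ and $w$ decay exponentially and $m$ is bounded. For some integer $n$, the initial point therefore lies in the compact set $Z_n$ of points whose solutions satisfy
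$$|m(t)|\le n,\qquad |x(t)|+|w(t)|\le ne^{-t/n}\qquad(t\ge0).$$

We show that $Z_n$ is null, using $(x,w,m)$ as coordinates. Take two solutions from $Z_n$ with the same $(x,m)$ at time $T$. Let $(\Delta x,\Delta w,\Delta m)$ be their difference, and let $S<\infty$ be its supremum norm on $[T,\infty)$. With constants depending on $n$ but not on $T$ or the solutions,
$$\Delta\dot x=H\nabla^2\Phi(0)\Delta x+O(Se^{-t/n}),$$
$$|\Delta\dot w|\lesssim|\Delta x|+Se^{-t/n},\qquad |\Delta\dot m|\lesssim|\Delta w|+Se^{-t/n}.$$
Here $H\succeq I$ is evaluated along the first solution.

The Lyapunov function $-\Delta x^\top\nabla^2\Phi(0)\Delta x$ and the condition $\Delta x(T)=0$ give $|\Delta x|\lesssim Se^{-ct}$. Since $\Delta w(\infty)=0$, also $|\Delta w|\lesssim Se^{-ct}$. Since $\Delta m(T)=0$, we get $|\Delta m|\lesssim Se^{-cT}$. Thus $S\lesssim Se^{-cT}$, which forces $S=0$ for large $T$.

The time-$T$ image of $Z_n$ therefore contains at most one $w$ for each $(x,m)$. It is null by Fubini's theorem. The flow map is a diffeomorphism onto its image, so $Z_n$ is null.

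**Step 2: an integral rate.** Assumption 3 makes every principal minor of $C$ nonzero. By Section 7.3, $w,v\to0$, so $z_k\to\pm\infty$ for every active $k$. Put
$$\nu=|w|+|x|^{1/2}+e^{-\lambda t/3},\qquad \nu^*(t)=\sup_{s\ge t}\nu(s),$$
$$Y(t)=\int_t^\infty\nu^{2+\eta},\qquad G(t)=\int_t^\infty\nu^3.$$
By (11), $B$ converges and $\int|w|^{2+\eta}<\infty$. By (10) with $r=1+\eta/2$, $Y$ is finite. Also $G\le(\nu^*)^{1-\eta}Y=o(Y)$.

We have $|\dot z|\lesssim\nu$ and $|\dot\kappa|\lesssim\nu^3$. For active $k$, $|\kappa_k|/h_k^2\lesssim v_k^2$, and hence $|\dot v_k|\lesssim\nu^3$. For inactive $k$, $|v_k|\le|\kappa_k-\kappa_k^\infty|$. Integrating from infinity gives
$$|v|+|\kappa-\kappa^\infty|\lesssim G. \tag{13}$$

For active $k$, $\psi(z_k)$ differs from its limit by $O(h_k^{-\eta})=O(\nu^\eta)$. So $|B(\infty)-B(t)|\lesssim G+\nu^\eta$. Now (10) and (11) give
$$Y\lesssim\nu^{2+\eta}+\int_t^\infty|w|^{2+\eta}\lesssim\nu^\eta+G.$$
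Absorbing $G$ leaves $Y\lesssim\nu^\eta=(-\dot Y)^{\eta/(2+\eta)}$. Thus $\frac d{dt}Y^{-2/\eta}\ge c$, and $Y\lesssim t^{-\eta/2}$.

**Step 3: part (a).** Apply (9) with $s=t/2$, and use $|w|\lesssim G+\nu^2$. This gives
$$\nu^*(t)\lesssim e^{-ct}+t^{-\eta/2}\nu^*(t/2)^{1-\eta}+\nu^*(t/2)^2.$$
Since $\nu^*\to0$, the function $\varphi(t)=\sqrt t\,\nu^*(t)$ satisfies $\varphi(t)\le K+\frac12\varphi(t/2)$ for large $t$. It is therefore bounded. Consequently,
$$|w|+|v|+|\dot z|+|\kappa-\kappa^\infty|\lesssim t^{-1/2},\qquad |x|\lesssim t^{-1},\qquad |m|\lesssim t^{1/2}. \tag{14}$$
For active $k$, $h_k|v_k|\asymp1$. So (14) forces $|z_k|\asymp t^{1/2}$ and $|w_k|\asymp|v_k|\asymp t^{-1/2}$. Finally, $Q(0)$ is invertible because $C$ is, and (2) gives $|F(\theta)|\asymp t^{-1/2}$.

**Step 4: inactive agents.** Put $\iota=\sum_{k\text{ inactive}}|\kappa_k|$ and $X(t)=\sup_{s\ge t}s|x(s)|$, which is finite by (14). Under either hypothesis of (b), we claim that
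$$\iota(t)\le o(1)\,t^{-1/2}X(t)+K\rho(t). \tag{15}$$
This is trivial if all agents are active, so suppose $DC$ is symmetric. Then $P=D(DC)^{-1}D$ is positive definite, and $P\dot z=Dv+O(1/t)$. Set
$$\beta=\sum_{k\text{ active}}D_k\kappa^\infty_k\operatorname{sgn}z_k,\qquad L=\sum_kD_k\kappa_k\operatorname{arsinh}z_k-\frac{z^\top Pz}{4t}-\frac\beta2\log t.$$
By Step 3, $\beta$ is eventually constant, $L$ is bounded, and $z^\top P\dot z=\beta+O(t^{-1/2})$. Differentiating and substituting for $\beta$ gives
$$\dot L=\Big(\dot z-\frac z{2t}\Big)^{\!\top}P\Big(\dot z-\frac z{2t}\Big)+O(t^{-3/2}\log t).$$
So $\dot z-z/(2t)$ is square integrable at infinity. Since $|z_k|\le h_k^2$, so is $\dot z_k/h_k^2$. For inactive $k$, integrate $\dot\kappa_k$ in (6) from infinity. The Cauchy–Schwarz inequality and $\int_t^\infty|x|^2\le X(t)^2/t$ give (15).

**Step 5: parts (b) and (c).** Let $v^+$ be $v$ with its inactive coordinates set to zero, and define
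$$g=-\sum_k\frac{v_k^+(Cv^+)_k}{h_k^2}\,e_k.$$
Steps 2 and 3 give $|g|\lesssim t^{-2}$ and $|\dot g|\lesssim t^{-3}$. Moreover,
$$-\sum_kD_kh_k^2\bar g_k=(v^+)^\top DCv^+\ge c/t,$$
so $|g|\asymp t^{-2}$. Since $w=v^++O(\iota+|x|)$, equation (7) becomes
$$\dot x=H(p-g)+O\big(t^{-1/2}(\iota+|x|)+\rho\big).$$

For large $t$, let $x^g\in\mathcal U$ solve $\nabla\Phi(x^g)=g$, and put
$$W=\Phi(x^g)+g\cdot(x-x^g)-\Phi(x)\asymp|x-x^g|^2\asymp|p-g|^2.$$
Then $\dot W=(g-p)\cdot\dot x+\dot g\cdot(x-x^g)$. Using $H\succeq I$ and $|x|\lesssim\sqrt W+t^{-2}$, we obtain
$$\tfrac d{dt}\sqrt W\le-c\sqrt W+K\big(t^{-1/2}\iota+t^{-5/2}\big).$$
Integrating over $[t/2,t]$ and using (15) gives
$$|p-g|\lesssim t^{-5/2}+o(1)\,X(t/2)/t. \tag{16}$$
Hence $X(t)\le K/t+o(1)X(t/2)$. As in Step 3, $tX(t)$ is bounded. Then (16) gives $p=g+o(t^{-2})$, which proves (b).

If $C$ is diagonal and $k$ is active, then $h_k\dot z_k\to C_{kk}\kappa_k^\infty$. Hence $h_k^2\sim2|C_{kk}\kappa_k^\infty|\,t$, and
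$$\bar g_k=-\frac{C_{kk}\kappa_k^2}{h_k^4}\sim-\frac1{4C_{kk}t^2}.$$
Since $\bar p_k=e_k\cdot\nabla V_k$, this proves (c). ∎

### 7.6. Proof of Theorem 4

**Part (a).** Along a solution of (2), the pair $(w,m)$ solves the linear system
$$\dot w=\operatorname{diag}(\bar p(t))\,Am,\qquad \dot m=Q(x(t))\,w. \tag{17}$$
First take its coefficients along ordinary gradient play from $b^\circ$, where $p$ decays exponentially. Every solution satisfies
$$|m(t)|\lesssim(1+t)\Big(|m(0)|+\sup_{s\le t}|w(s)|\Big).$$
By Gronwall's inequality, $w$ is bounded and converges to a linear function $\Lambda(\omega,\mu)$ of the initial data. Solutions with $m(T)=0$ satisfy $w(\infty)=w(T)+o(|w(T)|)$ as $T\to\infty$, so $\Lambda$ is onto. For almost every $(\omega,\mu)$, no coordinate of $\Lambda(\omega,\mu)$ is zero. Fix such a pair.

Now start (2) at $(b^\circ,\delta\omega,\delta\mu)$, and put $T_\delta=\log^2\delta$. By Section 7.2, these solutions are confined from a common time on, for all small $\delta$. While $|w|\le\delta^{3/4}$ and $t\le T_\delta$, (9) gives $|x|\lesssim e^{-ct}+\delta^{3/2}$. The same Gronwall estimate then gives $|w|\lesssim\delta$ and $|m|\lesssim\delta(1+t)$. These bounds therefore hold throughout $[0,T_\delta]$.

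It follows that $|\dot w|/\delta\lesssim(1+t)(e^{-ct}+\delta^{3/2})$ on this interval. Together with continuous dependence on compact intervals, this gives $w(T_\delta)/\delta\to\Lambda(\omega,\mu)$. So at time $T_\delta$,
$$|m|<1,\qquad |x|^2\lesssim\delta^3,\qquad E\lesssim\delta^2,\qquad \min_kE_k\ge c\delta^2. \tag{18}$$
Lemma 2(b) and (12) now give $E_k(\infty)\ge c\delta^2-K\delta^3>0$ for every $k$. This proves (a).

This conclusion is robust. Fix $\lambda$ and then a small $\delta$. By continuous dependence on $[0,T_\delta]$, (18) also holds for every path with a sufficiently close initial point and sufficiently small $\varepsilon\le\delta^3$. Such paths obey a uniform bound $|\theta|\lesssim1+t$ while they are defined. If defined for all time, they are eventually confined and all their agents are active.

**Part (b).** We use the interpolation method of stochastic approximation [15]. Let $n^\dagger$ be the first $n\ge n_0$ with $\Theta_n>\log^2n$. The notation $\tilde O$ hides fixed powers of $\log n$, with constants independent of $n_0$.

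Consider the errors in the copies of block $j$. At each step they are multiplied by the averaging matrix with row and column $j$ removed, and then shifted by the increment of $\theta_j$. By strong connectivity, that matrix has spectral radius below one. So for some $\chi<1$ and all $n\le n^\dagger$,
$$\max_i|\hat\theta_n^i-\theta_n|\lesssim\sum_{l=n_0}^{n-1}\chi^{n-l}|\theta_{l+1}-\theta_l|=\tilde O(1/n). \tag{19}$$

Define the martingale tails
$$M_n=\sum_{l\ge n}\frac\alpha l\,(\hat F_l-\mathbb E_l\hat F_l)\,\mathbf 1\{l<n^\dagger\}.$$
The $l$-th term is $\tilde O(1/l)$, so the series converges almost surely. By the Azuma–Hoeffding inequality and a union bound, with probability tending to one as $n_0\to\infty$, we have $|M_n|\le n^{-1/3}$ for all $n\ge n_0$. We work on this event.

Put $t_n=\sum_{l=n_0}^{n-1}\alpha/l=\alpha\log(n/n_0)+O(1)$. Let $\tilde\theta$ interpolate the points $\theta_n+M_n$ linearly at the times $t_n$. For $n<n^\dagger$, its slope on $(t_n,t_{n+1})$ is $\mathbb E_n\hat F_n$. The Lipschitz constant of $F$ on a ball grows at most quadratically in the radius. Assumption 2 and (19) therefore give
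$$|\dot{\tilde\theta}-F(\tilde\theta)|=\tilde O(n^{-1/3})\lesssim n_0^{-1/4}e^{-t/(4\alpha)}.$$
So $\tilde\theta$ is a path with $\lambda=1/(8\alpha)$. Both $\varepsilon$ and its initial error tend to zero as $n_0\to\infty$.

The robust form of part (a) and (19) give $\Theta_n\lesssim\log n$ for $n\le n^\dagger$. For large $n_0$, this forces $n^\dagger=\infty$. Hence $\tilde\theta$ is eventually confined with all agents active, and Steps 2–5 of Section 7.5 apply to it. Since $t_n\sim\alpha\log n$ and $|\theta_n-\tilde\theta(t_n)|\le n^{-1/3}$, the stated rates follow. ∎
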